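# The optimal sample size for stable Jacobi least squares regression in an ANOVA decomposition model

Claude

*Autonomous unpublished manuscript*

**Abstract**— Jebalia and Karoui gave a sufficient number of i.i.d. Beta samples for the stability of least squares on a space of $d$-variate Jacobi polynomials of degree at most $N$ and interaction order at most $m$. We determine the number of samples that is both necessary and sufficient. The two bounds agree up to a factor $C^m$, uniformly in $N$, $d$, the accuracy and the confidence level. For fixed $m$, accuracy and confidence, and a Jacobi parameter $\alpha>-\frac12$, the order is $(dN)^m+N^{(2\alpha+2)m}\log(ed)$. Their theorem and the Christoffel function criterion both require $d^mN^{(2\alpha+2)m}\log(edN)$. When the first of our two terms dominates, we also find the exact limit of the condition number.

## 1. Introduction

Consider the regression model $Y_i=f(X_i)+\varepsilon_i$, $1\le i\le n$. Fix $\alpha\ge-\frac12$ and let $\mu$ be the probability measure on $[-1,1]$ with density proportional to $(1-x^2)^\alpha$. The covariates $X_i$ are independent with law $\mu^{\otimes d}$. Let $P_k$ be the orthonormal polynomials of $\mu$, with $P_k(1)>0$, and put $\Phi_{\mathbf k}(x)=\prod_jP_{k_j}(x_j)$. For $1\le m\le\min(d,N)$, Jebalia and Karoui [13] estimate $f$ by least squares on
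$$\mathcal P=\operatorname{Span}\{\Phi_{\mathbf k}:\ |\operatorname{supp}\mathbf k|\le m,\ \|\mathbf k\|_1\le N\},\qquad M=\dim\mathcal P=\sum_{j=0}^m\binom dj\binom Nj .$$
If $\Psi$ is the vector of these basis functions, the matrix of the normal equations is $G_n=\frac1n\sum_i\Psi(X_i)\Psi(X_i)^T$. Stability means that its condition number satisfies
$$\mathbb P\Big(\kappa_2(G_n)\le\frac{1+\delta}{1-\delta}\Big)\ge1-e^{-t}.\tag{1}$$
Theorem 1 of [13], which extends [4], gives (1) when
$$n\ge3\delta^{-2}(A_\alpha N^{2\alpha+1})^mM\,(t+\log 2M),$$
with an explicit constant $A_\alpha$.

The general criterion of Cohen, Davenport and Leviatan [10] replaces $(A_\alpha N^{2\alpha+1})^mM$ by $\sup|\Psi|^2$; see also [9, 15] and the survey [2]. For fixed $m$, both quantities have order $d^mN^{(2\alpha+2)m}$. Chebyshev ANOVA spaces are studied in [16]. In one variable, Xu and Zhang [20] showed that the criterion is optimal up to a logarithm for $\alpha>-\frac12$. For bounded $N$ and $m$, results on heavy-tailed covariance matrices [18] can remove the logarithm, but the moment constants they involve grow with $N$. Related tensor models are treated in [5, 14]. Optimal weighted sampling [11] changes the law of the covariates, which is prescribed here.

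The purpose of this work is to find the true threshold for (1). Put
$$\nu=\frac Nm,\qquad D=\frac dm,\qquad b=\nu^{2\alpha+2},\qquad \ell=\log(e\nu),\qquad s=\frac t{m\ell},$$
and let $L=\log(eD)$ if $\alpha>-\frac12$ and $L=\log(eD\nu)$ if $\alpha=-\frac12$. Define
$$\boxed{\,n_*=\frac{M+b^m(L+t)}{\delta^2}+\frac{b^m\,s\,\min(s,D)^{m-1}}{\delta}\,}\tag{2}$$
For all $N,m,d$, $0<\delta\le\frac12$ and $t\ge5$, we prove that **(1) holds if $n\ge C^mn_*$ and fails if $n<C^{-m}n_*$**, where $C$ depends only on $\alpha$.

Thus the cost $M$ of the dimension and the cost $b^m$ of the boundary add, whereas in the earlier bounds the boundary cost is multiplied by $d^m$. For example, take uniform covariates, $m=2$, $d=N^2$, and fixed $\delta,t$. The earlier bounds ask for order $N^8\log N$ points, and the true order is $M\asymp N^6$. For fixed $m$ the result is sharp up to constants. We do not identify the best constant $C$, so the explicit earlier bounds can still be numerically smaller for some parameters.

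Section 2 contains the tools we quote and some estimates for Jacobi polynomials. Section 3 gives moment bounds on $\mathcal P$. Sufficiency is proved in Section 4 and necessity in Section 5. In Section 6 we compute the limit of $\kappa_2(G_n)$ when $M\gg b^mL$.

## 2. Mathematical preliminaries and estimates for Jacobi polynomials

The positive constants $C,c,C_1,\dots$ depend only on $\alpha$ unless stated otherwise. Powers of $m$ are absorbed in $C^m$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\|\cdot\|_q$ for $L^q$ norms, and $\epsilon_i$ for independent random signs.

### 2.1 Mathematical preliminaries

We freely use symmetrization, the contraction principle and the Efron–Stein inequality [6], as well as the Paley–Zygmund inequality and Gershgorin's theorem. We also need the following results.

**Talagrand's inequality** (a consequence of [6, Theorem 12.5]). For a separable class of functions with $0\le g\le\tau$ and $\mathbb Eg^2\le v$, let $Z=\sup_g|\sum_{i\le n}(g(X_i)-\mathbb Eg)|$. Then $Z\le2(\mathbb EZ+\sqrt{nvu}+\tau u)$ with probability at least $1-e^{-u}$.

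**One-sided bounded differences** [6, Theorem 6.7]. Let $Z$ be a function of independent variables and $Z_j$ its infimum over the $j$th variable. If $\sum_j(Z-Z_j)^2\le v$, then $\mathbb P(Z>\mathbb EZ+\sqrt{2vu})\le e^{-u}$.

**Matrix Khintchine inequality** [8]. For fixed symmetric matrices $T_i$ and an integer $q\ge1$,
$$\mathbb E\operatorname{tr}\Big(\sum\epsilon_iT_i\Big)^{2q}\le(2q)^q\operatorname{tr}\Big(\sum T_i^2\Big)^q.$$

**Zhai's central limit theorem** [22, Theorem 1.1]. Let $Z_i$ be centered i.i.d. vectors in $\mathbb R^k$ with $|Z_i|\le\beta$. The Wasserstein distance $W_2$ between $n^{-1/2}\sum_{i\le n}Z_i$ and the centered Gaussian vector with the same covariance is at most $5\sqrt k\,\beta(1+\log n)/\sqrt n$.

**Marchenko–Pastur theorem** [21, Theorem 2.1]. Suppose that $M/n\to\varrho\in(0,1)$. Suppose also that $(\Psi(X)^TT\Psi(X)-\operatorname{tr}T)/M\to0$ in probability for every sequence of matrices $0\preceq T\preceq I$. Then the empirical spectral distribution of $G_n$ tends to the Marchenko–Pastur law, whose support is $[(1-\sqrt\varrho)^2,(1+\sqrt\varrho)^2]$.

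The next auxiliary lemma takes the place of the matrix Chernoff bound. It estimates trace moments by restricting a multiplication operator to functions of low degree. This is the Fock space approach to matrix concentration; see [3, 12].

**Lemma 1.** *Let $T_1,\dots,T_n$ be independent positive semidefinite $M\times M$ matrices, each taking finitely many values, with $\|\mathbb ET_i-I\|\le1/n$. Let $p\ge1$ be an integer, and suppose that $\|\sum_{i\in J}T_i\|\le R$ always holds when $|J|\le p$. Put*
$$\lambda_-=\big(\sqrt{(n-p-1)_+}-\sqrt R\big)_+^2,\qquad\lambda_+=\big(\sqrt{n+1}+\sqrt R\big)^2 .$$
*Then, for $\varepsilon>0$ and with probability at least $1-M(1+\varepsilon)^{-2p}$, the matrix $S=\sum T_i$ satisfies*
$$\Big\|S-\frac{\lambda_++\lambda_-}2I\Big\|\le(1+\varepsilon)\frac{\lambda_+-\lambda_-}2.\tag{3}$$

*Proof.* Let $\mathcal H_p$ be the span of the $\mathbb R^M$-valued functions of at most $p$ of the $T_i$. Take $F\in\mathcal H_p$ with $\mathbb E|F|^2=1$ and Hoeffding decomposition $F=\sum_{|J|\le p}F_J$. For each $i$, write $F=U_i+V_i$ with $V_i=\sum_{J\ni i}F_J$. Since $U_i$ is independent of $T_i$,
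$$\sum_i\mathbb E\langle U_i,T_iU_i\rangle=\sum_J\mathbb E\Big\langle F_J,\sum_{i\notin J}(\mathbb ET_i)F_J\Big\rangle\in[n-p-1,\,n+1].$$
Two distinct sets containing $i$ differ at another index, and integration over that index removes their cross term. Hence
$$\sum_i\mathbb E\langle V_i,T_iV_i\rangle=\sum_J\mathbb E\Big\langle F_J,\sum_{i\in J}T_iF_J\Big\rangle\le R.$$
The triangle inequality now gives $\lambda_-\le\mathbb E\langle F,SF\rangle\le\lambda_+$. So the compression $S_p$ of multiplication by $S$ to $\mathcal H_p$ has its spectrum in $[\lambda_-,\lambda_+]$.

Let $\bar\lambda$ be the midpoint of this interval. Multiplication by $S$ maps $\mathcal H_j$ into $\mathcal H_{j+1}$, so $(S-\bar\lambda)^pv=(S_p-\bar\lambda)^pv$ for constant vectors $v$. Summing squared norms over a basis gives $\mathbb E\operatorname{tr}(S-\bar\lambda)^{2p}\le M(\lambda_+-\bar\lambda)^{2p}$. Markov's inequality completes the proof. ∎

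### 2.2 Estimates for Jacobi polynomials

For $k\ge1$ we have the classical bounds [17, §§4.1, 4.3, 7.32]
$$\|P_k\|_\infty=P_k(1)\asymp k^{\alpha+1/2},\qquad|P_k(\cos\theta)|\le C\min(k,1/\sin\theta)^{\alpha+1/2}.\tag{4}$$
For $\omega\in\mathbb R$, define
$$h_\omega(x,x')=\sum_{k=1}^Ne^{-k/\nu}e^{i\omega k/N}P_k(x)P_k(x'),\qquad h(x)=h_0(x,x).$$

**Lemma 2.** *We have $|h_\omega|\le Cb$ and $\mathbb Eh\le\nu$. If $\alpha>-\frac12$, there is an integer $r=r(\alpha)\ge3$ with $\mathbb Eh^r\le Cb^{r-1}$. For every $\alpha\ge-\frac12$ there is $\gamma=\gamma(\alpha)\in(0,\frac13]$ such that, for independent $\xi,\xi'$ of law $\mu$, both centered variables*
$$z=h_\omega(\xi,\xi')\qquad\text{and}\qquad z=h_\omega(\xi,\xi)-\mathbb Eh_\omega(\xi,\xi)$$
*satisfy $\mathbb E|z|^2\le Cb\,\nu^{1-3\gamma}$.*

*Proof.* The first two bounds follow from (4) and orthonormality. Orthonormality also gives $\mathbb E|h_\omega(\xi,\xi')|^2\le\nu\le b$. If $\alpha=-\frac12$, then $P_k^2=1+P_{2k}/\sqrt2$, so the second variable obeys the same bound and we take $\gamma=\frac13$.

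If $\alpha>-\frac12$, choose $r\ge3$ with $r(2\alpha+1)>2\alpha+2$. Integrating (4) against $\sin^{2\alpha+1}\theta\,d\theta$ gives $\|P_k^2\|_r\le Ck^{2\alpha+1-(2\alpha+2)/r}$. Summing over $k$ gives $\|h\|_r\le Cb^{1-1/r}$. By Hölder's inequality,
$$\mathbb Eh^2\le(\mathbb Eh)^{1-\frac1{r-1}}(\mathbb Eh^r)^{\frac1{r-1}}\le Cb\,\nu^{1-\frac1{r-1}}.$$
Since $|h_\omega(x,x)|\le h(x)$, we may take $3\gamma=1/(r-1)$. ∎

## 3. Moment estimates on the ANOVA type space

Let $\mathcal S$ be the $L^2$ unit sphere of $\mathcal P$. Write $K(x,x')=\langle\Psi(x),\Psi(x')\rangle$, $K(x)=K(x,x)$ and $B=\sup K(x)$, and put
$$\Lambda=D\nu/b,\qquad L_0=\log(eD\nu),\qquad\Theta=e^{mL_0}.$$
The usual binomial estimates give $(D\nu)^m\le M\le(e^2D\nu)^m$. Since $\Lambda\ge1$ means $D\ge\nu^{2\alpha+1}$, we have
$$L_0\le CL\qquad\text{if }\alpha=-\tfrac12\text{ or }\Lambda\ge1.\tag{5}$$

The constraint on the total degree couples the variables, so we pass to a larger kernel. Call a complex measure $w$, of finite total variation $|w|$, *admissible* if
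$$\chi(u):=e^{m(1-u)}\int e^{i\omega u}\,dw(\omega)\ge\mathbf 1_{[0,1]}(u)\qquad(u\ge0).$$
Summing over $\mathbf k\in\{0,\dots,N\}^d$ with $|\operatorname{supp}\mathbf k|\le m$, set
$$H(x,x')=\sum_{\mathbf k}\chi\Big(\frac{\|\mathbf k\|_1}N\Big)\Phi_{\mathbf k}(x)\Phi_{\mathbf k}(x')=e^m\int\sum_{l=0}^me_l\big((h_\omega(x_j,x_j'))_{j\le d}\big)\,dw(\omega),\tag{6}$$
where $e_l$ is the $l$th elementary symmetric polynomial. The kernel $H-K$ is positive semidefinite. The unit mass at $0$ is admissible, which gives
$$K(x)\le e^m\sum_{l=0}^me_l(h(x_1),\dots,h(x_d)),\qquad M\le B\le(CDb)^m\le\Theta^C.\tag{7}$$

**Lemma 3.** *For even $q\ge2$, put $\sigma=1+q/\ell$ and $\Delta_q=b\big(\sigma+\sqrt{\sigma\Lambda\nu^{-\gamma}}\big)$. For independent covariates $X,X'$, we have $\mathbb EH(X,X)\le C^m|w|M$ and*
$$\|H(X,X')\|_q\le C^m|w|\Delta_q^m,$$
$$\|H(X,X)-\mathbb EH(X,X)\|_q\le C^m|w|\Delta_q(D\nu+\Delta_q)^{m-1}.$$

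*Proof.* Let $z_1,\dots,z_d$ be independent copies of either variable $z$ of Lemma 2, and let $|\zeta|=\rho:=1/(C_1\Delta_q)$. Expand $(1+\zeta z)^{q/2}(1+\overline{\zeta z})^{q/2}$. The linear terms have mean zero, so
$$\mathbb E|1+\zeta z|^q\le1+q^2\rho^2\,\mathbb E|z|^2\,e^{q\rho\|z\|_\infty}.$$
For $C_1$ large, $q\rho\|z\|_\infty\le\gamma\ell$. Using $q\le\sigma\ell$ and $\Delta_q^2\ge\sigma bD\nu^{1-\gamma}$, we obtain
$$d\log\|1+\zeta z\|_q\le Cdq\rho^2b\,\nu^{1-2\gamma}\le Cm\ell\nu^{-\gamma}/C_1^2\le m.$$
Cauchy's formula for the coefficients of $\prod_j(1+\zeta z_j)$ now gives
$$\|e_l(z_1,\dots,z_d)\|_q\le e^m(C_1\Delta_q)^l.$$
Since $\Delta_q\ge1$, this and (6) prove the bound for $H(X,X')$.

On the diagonal, let $\bar h=\mathbb Eh_\omega(\xi,\xi)$, so that $|\bar h|\le\nu$. Then
$$e_l\big((\bar h+z_j)_j\big)=\sum_{a=0}^l\binom{d-a}{l-a}\bar h^{\,l-a}e_a\big((z_j)_j\big),\qquad\binom{d-a}{l-a}\le e^mD^{l-a}.$$
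The terms with $a=0$ give the bound on the mean, and the others give the bound on the fluctuation. ∎

Since $\Delta_q\le2b\sigma+D\nu$, rounding $q$ up to an even integer shows that
$$\|K(X)\|_q\le C^m\big(D\nu+b(1+q/\ell)\big)^m\qquad\text{for all real }q\ge1.\tag{8}$$

The next lemma uses Bonami's tensorization argument. The gain of a factor $\ell$ is the one known for biased discrete measures [19].

**Lemma 4.** *For $f\in\mathcal S$ and even $q\ge2$, we have $\|f\|_4^4\le(Cb)^m$ and $\|f\|_q^2\le(Cbq/\ell)^m$.*

*Proof.* Let $\beta=Cb\ge\max(\|h\|_\infty,e\nu)$ and $0<\rho\le1$. Define $U1=1$ and $UP_k=\rho e^{-k/(2\nu)}P_k$ for $1\le k\le N$. If $g=a+\sum c_kP_k$, then $Ug=a+v$, where $\mathbb Ev=0$ and $\mathbb Ev^{2j}\le\beta^{j-1}(\rho|c|)^{2j}$. Symmetrization gives $\mathbb E(a+v)^q\le\mathbb E(a+2\epsilon_1v)^q$. Comparing coefficients with $(a^2+|c|^2)^{q/2}$, we see that $\|Ug\|_q\le\|g\|_2$ provided that
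$$\binom q{2j}(4\rho^2\beta)^j\le\beta\binom{q/2}j\qquad(1\le j\le q/2).$$
Since $\binom q{2j}\le\binom{q/2}jq^j/j!$ and $e^\ell\le\beta$, this holds for $\rho^{-2}=4\beta q/\ell$. When $q=4$, it also holds for $\rho^{-2}=12\sqrt\beta$.

By Minkowski's integral inequality, $U^{\otimes d}$ is then a contraction from $L^2$ to $L^q$. Finally, $f=U^{\otimes d}g$ for some $g$ with $\|g\|_2^2\le\rho^{-2m}e^{N/\nu}=(e\rho^{-2})^m$. ∎

Put $Q(u)=b^m\min\{D,\,1+u/(m\ell)\}^m$. Let $q$ be the least even integer with $q\ge\max(2,u/m)$, and apply Markov's inequality at $e^m$ times the $L^q$ norm. Together with $f^2\le K\le(CDb)^m$, this gives, for $f\in\mathcal S$ and $u\ge0$,
$$\mathbb P\big(f(X)^2>C^mQ(u)\big)\le e^{-u},\qquad\mathbb P\big(K(X)>C^m(M+Q(u))\big)\le e^{-u}.\tag{9}$$

## 4. Stability of the estimator

From now on, $T_i=\Psi(X_i)\Psi(X_i)^T$ and $S=nG_n$. We first bound $\mathbb E\|G_n-I\|$, then control small subsamples, and finally combine the two estimates.

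**Proposition 1.** *Let $A\ge1$, $0<\varepsilon\le1$ and $n\le\Theta^A$, and let $w$ be admissible. With probability at least $1-\Theta^{-A}$, inequality (3) holds with a deterministic $p\le C'mL_0$ and*
$$R=\mathbb EH(X,X)+(C')^m|w|\,b^m\big(L_0+\Lambda^{m-1/6}\big).$$
*Here $C'$ depends only on $\alpha,A,\varepsilon$.*

*Proof.* In this proof, constants may depend on $A$ and $\varepsilon$. We generate the sample in two stages. For each $i$, draw $k=\lceil\Theta^{A_1}\rceil$ independent candidates from $\mu^{\otimes d}$, and then choose $X_i$ uniformly among them.

By Chebyshev's inequality in the Frobenius norm, all conditional means of the $T_i$ are within $1/n$ of $I$, except with probability $n^3B^2/k$. This is at most $\Theta^{-A}/3$ for $A_1$ large.

Let $q$ be the least even integer with $q\ge A_2L_0$. By Markov's inequality, the two $L^q$ bounds of Lemma 3, multiplied by $e^m$, hold pointwise for all pairs of distinct candidates and all single candidates, respectively. The exceptional probability is at most $(nk)^2\Theta^{-A_2}\le\Theta^{-A}/3$ for $A_2$ large.

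Put $\Lambda'=1+\Lambda\nu^{-\gamma}$. Since $D\nu=\Lambda b$, we have $L_0\le C\ell+\log\Lambda'$. Hence $\sigma\le C(\Lambda')^{1/3}$ and $\Delta_q\le Cb(\Lambda')^{2/3}$. If $\Lambda\le\nu^\gamma$, then $\Lambda'\le2$. Otherwise $\Lambda'\le2\Lambda$ and $L_0\le C\Lambda^{1/6}$. In both cases,
$$L_0\Delta_q^m+\Delta_q(D\nu+\Delta_q)^{m-1}\le C^mb^m\big(L_0+\Lambda^{m-1/6}\big).$$

Choose $p=\lceil A_3mL_0\rceil$ so that $M(1+\varepsilon)^{-2p}\le\Theta^{-A}/3$. For $|J|\le p$ and any choice of candidates, Gershgorin's theorem gives
$$\Big\|\sum_{i\in J}T_i\Big\|=\big\|(K(X_i,X_j))_{i,j\in J}\big\|\le\big\|(H(X_i,X_j))_{i,j\in J}\big\|\le R.$$
Now apply Lemma 1 conditionally on the candidates. ∎

**Proposition 2.** *Let $W=M+b^mL$. If $n\ge W$, then $\mathbb E\|G_n-I\|\le C^m\sqrt{W/n}$.*

*Proof.* **Case 1: $\alpha=-\frac12$ or $\Lambda\ge1$.** Let $n_0=\lceil\Theta^{C_2}\rceil$, with $C_2$ so large that $n_0\ge W$ and $10MB(1+\log n)\le\sqrt n$ for all $n\ge n_0$.

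For $n\le n_0$, use Proposition 1 with $w$ the unit mass at $0$, $\varepsilon=1$, and $A$ such that $\Theta^A\ge Bn_0$. By (5), $R+p+1\le C^mW$, so (3) gives $\|G_n-I\|\le C^m\sqrt{W/n}$. Since $\|G_n-I\|\le B$ always, the exceptional event contributes at most $1/n$ to the mean.

For $n\ge n_0$, apply Zhai's theorem to $T_i-I\in\mathbb R^{M^2}$ with $\beta=2B$, at both sample sizes $n$ and $n_0$. The operator norm is 1-Lipschitz, so
$$\sqrt n\,\mathbb E\|G_n-I\|\le\sqrt{n_0}\,\mathbb E\|G_{n_0}-I\|+2\le C^m\sqrt W.$$

**Case 2: $\alpha>-\frac12$ and $\Lambda<1$.** Put $Z=K(X)/b^m$, $q=\lceil rL\rceil$ and $q'=q+1+\ell$. Since $D\le b$, we have $q'\le C\ell$, and (8) gives $\|Z\|_{q'}\le C^m$. By (7) and Lemma 2, $\mathbb EZ^r\le C^mD^{mr}b^{-m}$.

Write $q+1=(1-\theta)r+\theta q'$, where $0\le\theta\le\min(1,q/\ell)$. Since $D^r\le e^q$ and $b^\theta\le C^q$, Hölder's inequality gives $\mathbb EZ^{q+1}\le C^{mq}b^{-m}$. That is,
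$$\mathbb EK(X)^{q+1}\le(Cb)^{mq}.$$

We have $T_i^2=K(X_i)T_i$. For a unit eigenvector $v$ of $\sum T_i^2$, Hölder's inequality gives
$$\Big(\sum K(X_i)\,v^TT_iv\Big)^q\le\|S\|^{q-1}\sum K(X_i)^q\,v^TT_iv.$$
Summing over an eigenbasis yields $\operatorname{tr}(\sum T_i^2)^q\le\|S\|^{q-1}\sum K(X_i)^{q+1}$. Put $x=\mathbb E\|G_n-I\|$. By symmetrization and the Khintchine and Hölder inequalities,
$$x\le\frac{2\sqrt{2q}}n(\mathbb E\|S\|)^{\frac{q-1}{2q}}\big(n\,\mathbb EK(X)^{q+1}\big)^{\frac1{2q}}\le\sqrt{\frac{8q(Cb)^m(1+x)}n}.$$
Since $q\le CL$ and $n\ge W$, the claim follows. ∎

Isolating small subsamples is an idea of Bourgain [7], developed in [1]. The next lemma adapts their argument to the tails (9).

**Lemma 5.** *Let $m\ge2$ and $t\ge5$. Let $k_0\le n$ be a power of two with $48t\le k_0<96t$, and put $\Gamma=\max_{|J|\le k_0}\|\sum_{i\in J}T_i\|$. With probability at least $1-2e^{-2t}$,*
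$$\Gamma\le C^m\Big(M+t\,Q\big(\log(en/t)\big)+b^ms\min(s,D)^{m-1}\Big).$$

*Proof.* For $v\in\mathbb R^n$, put $f_v=\sum v_iK(X_i,\cdot)\in\mathcal P$, so that $\langle f_v,f_w\rangle=\sum_lw_lf_v(X_l)$. Then $\Gamma$ is the maximum of $\|f_v\|_2^2$ over vectors in the unit ball with at most $k_0$ nonzero entries. Let $\Omega_k$ be the maximum of $\langle f_v,f_w\rangle$ over $v,w$ in the unit ball with disjoint supports of size at most $k$. Splitting the support of $v$ at random gives
$$\Gamma\le\max_iK(X_i)+4\Omega_{k_0}.\tag{10}$$

Below, $k$ runs over $1,2,4,\dots,k_0$. Put $\varepsilon_k=k/(32n)$ and $u_k=\log(en/k)+t/k$. For each $|J|\le k$, fix an $\varepsilon_k$-net of the unit ball of $\mathbb R^J$ with at most $(3/\varepsilon_k)^k$ points. For a net point $v$, call $l\notin J$ *exceptional* if
$$f_v(X_l)^2>C^mQ(C_3u_k)\|f_v\|_2^2.$$
Condition on $(X_i)_{i\in J}$ and use (9). For $C_3$ large, the probability that some net point at level $k$ has at least $\lceil k/2\rceil$ exceptional indices is at most
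$$(en/k)^{2k}(96n/k)^ke^{-C_3ku_k/2}\le2^{-k}e^{-2t}.$$
Exclude these events for all $k$. By (9), at a further cost $e^{-2t}$ we may also assume that $\max_iK(X_i)\le C^m(M+Q(u_1))$.

Take $v,w$ as in the definition of $\Omega_k$, and approximate $v$ by a point of the net for $J=\operatorname{supp}v$. Let $w'$ be the restriction of $w$ to the exceptional indices of that point. Then $w'$ has at most $k/2$ nonzero entries, and
$$\langle f_v,f_{w-w'}\rangle\le\varepsilon_k\Gamma+C^m\sqrt{kQ(u_k)\Gamma}.$$
Repeating the step with $w'$ fixed and $v$ restricted gives
$$\Omega_k\le\Omega_{k/2}+2\varepsilon_k\Gamma+2C^m\sqrt{kQ(u_k)\Gamma},\qquad\Omega_{1/2}=0.$$
Since $\sum\varepsilon_k\le\frac1{16}$, inequality (10) yields $\Gamma\le C^m(M+\Sigma^2)$, where $\Sigma=\sum_k\sqrt{kQ(u_k)}$.

For $k=2^{-j}k_0$, we have
$$Q(u_k)\le2^m(1+j/m)^mQ\big(\log(en/t)\big)+2^mb^m\min(D,s/k)^m.$$
The inequality $1+x\le2e^{x/2}$ gives $\sum_j2^{-j/2}(1+j/m)^{m/2}\le C^m$. Because $m\ge2$, the terms $\sqrt k\min(D,s/k)^{m/2}$ decrease geometrically on both sides of $k=\max(1,s/D)$. Their sum is therefore at most $C\sqrt{s\min(s,D)^{m-1}}$. These two bounds give the required estimate of $\Sigma$. ∎

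**Theorem 1.** *For each $\alpha\ge-\frac12$ there is $C_0$ such that (1) holds whenever $1\le m\le\min(d,N)$, $0<\delta\le\frac12$, $t\ge5$ and $n\ge C_0^mn_*$. More precisely, $\mathbb P(\|G_n-I\|>\delta)\le e^{-t}$.*

*Proof.* **The smallest eigenvalue.** Put $\tau=\delta n/(80t)$. Let $Z$ be the supremum in Talagrand's inequality for the functions $\min(f^2,\tau)$ and $\min(f^2,2\tau)$, $f\in\mathcal S$. Symmetrization, contraction and Proposition 2 give
$$\mathbb EZ\le C\,\mathbb E\Big\|\sum\epsilon_iT_i\Big\|\le C\big(n\,\mathbb E\|G_n-I\|+\sqrt n\big)\le C^m\sqrt{nW}.$$
By Lemma 4 we may take $v=(Cb)^m$. For $C_0$ large, with probability at least $1-e^{-2t}$,
$$Z\le C^m\sqrt{n(W+b^mt)}+8\tau t\le\delta n/5.$$
Also $\mathbb E(f^2-\tau)_+\le\|f\|_4^4/\tau\le\delta/5$. Thus, on this event and for all $f\in\mathcal S$,
$$\sum_i\min(f(X_i)^2,\tau)\ge\Big(1-\frac{2\delta}5\Big)n,\qquad\sum_i\min(f(X_i)^2,2\tau)\le\Big(1+\frac\delta5\Big)n.\tag{11}$$
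In particular, $\lambda_{\min}(G_n)\ge1-\delta$.

**The largest eigenvalue for $m=1$.** The number $\|S\|^{1/2}$ is the maximum of $\sum v_if(X_i)$ over $|v|=1$ and $f\in\mathcal S$. Write a maximizing $f$ as $c_0+\sum_jf_j(x_j)$ with centered $f_j$. By (4), $\|f_j\|_\infty^2\le Cb\|f_j\|_2^2$. Changing the coordinate $X_{ij}$ lowers the maximum by at most $2|v_i|\|f_j\|_\infty$, and the squares of these numbers sum to at most $Cb$. By one-sided bounded differences, with probability at least $1-e^{-2t}$,
$$\lambda_{\max}(G_n)^{1/2}\le(1+\mathbb E\|G_n-I\|)^{1/2}+C\sqrt{bt/n}\le\sqrt{1+\delta}.$$

**The largest eigenvalue for $m\ge2$.** Subtracting the inequalities (11) shows that at most $48t$ indices satisfy $f(X_i)^2>2\tau$. We may assume $C_0\ge96$, so that Lemma 5 applies, and
$$\|S\|\le(1+\delta/5)n+\Gamma.$$
Write $n=a^mn_*$ with $a\ge C_0$. We have $n_*/t\le\delta^{-2}\Theta^C$, $L_0=\ell+\log D$ and $(\frac1m\log\frac1\delta)^m\le\frac1\delta$. Therefore
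$$t\,Q\big(\log(en/t)\big)\le C^m(1+\log a)^m\,tb^m\Big(\frac1\delta+\Big(\frac{\log D}\ell\Big)^m\Big).$$
By (2), $tb^m/\delta\le\delta n_*$. We claim that $tb^m(\log D/\ell)^m\le C^m\delta n_*$ as well. If $D\le b^4$, this follows from $\log D\le C\ell$. If $D>b^4$, the left side is at most $C^msb^mD^{m/4}$, and there are two cases.

- If $s\le\sqrt D$, then $sb^mD^{m/4}\le D^{(m+1)/2}\le M$.
- If $s>\sqrt D$, then $sb^mD^{m/4}\le b^ms\min(s,D)^{m-1}$, because $m\ge2$.

This proves the claim. Lemma 5 now gives $\Gamma\le\big(C(1+\log a)/a\big)^m\delta n\le\delta n/2$ for $C_0$ large. The total failure probability is at most $3e^{-2t}\le e^{-t}$. ∎

**Remark 1.** The proof of (11) uses only the first fraction in (2). Choosing $t$ as large as that fraction permits gives
$$\mathbb P\big(\lambda_{\min}(G_n)<1-\delta\big)\le\exp\big(-\delta^2n/(Cb)^m\big)\qquad\text{for }n\ge C^mW/\delta^2.$$
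The exponent does not depend on $d$. This estimate can replace the bound on the same probability in the first term of the $L^2$-risk bound of [13, Theorem 2].

## 5. Optimality of the sample size

We first construct polynomials whose mass lies on small sets.

**Lemma 6.** *There is $c_1>0$ such that, with $y=(c_1b)^m$, some $f\in\mathcal S$ depending only on $x_1,\dots,x_m$ satisfies*
$$\|f\|_\infty^2\le(Cb)^m,\qquad\mathbb E[f^2;\,f^2\le y]\le\tfrac1{200}.$$
*If $\alpha=-\frac12$, there are at least $c\nu$ such polynomials for which the sets $\{f^2>y\}$ are pairwise disjoint.*

*Proof.* Let $a=2\lceil\alpha+\frac32\rceil$ and $k=\lfloor\nu/a\rfloor$, and consider the Jackson type kernel
$$F(\theta)=\Big(\frac{\sin((k+\frac12)\theta)}{(2k+1)\sin(\theta/2)}\Big)^a.$$
It is an even trigonometric polynomial of degree at most $\nu$. We have $0\le F(\theta)\le C(1+\nu|\theta|)^{-a}$ on $[-\pi,\pi]$, and $F\ge c$ for $|\theta|\le c/\nu$.

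Take $\vartheta=0$, or any $\vartheta\in[0,\pi]$ if $\alpha=-\frac12$. Let $\varphi(\cos\theta)$ be the positive multiple of $F(\theta-\vartheta)+F(\theta+\vartheta)$ with unit norm in $L^2(\mu)$. Integration against $\sin^{2\alpha+1}\theta\,d\theta$ gives
$$0\le\varphi(\cos\theta)\le C\sqrt b\,(1+\nu|\theta-\vartheta|)^{-a}\quad(0\le\theta\le\pi),\qquad\mathbb E\varphi\le C/\sqrt b.$$
For $f=\prod_{j\le m}\varphi(x_j)$ and $c_1$ small, it follows that $\mathbb E[f^2;f^2\le y]\le\sqrt y\,\mathbb Ef\le\frac1{200}$.

On $\{f^2>y\}$ we have $\prod_{j\le m}(1+\nu|\theta_j-\vartheta|)\le C^m$, where $x_j=\cos\theta_j$. If the sets for $\vartheta$ and $\vartheta'$ meet, multiplying their two inequalities gives $1+\nu|\vartheta-\vartheta'|\le C^2$. A grid of spacing $C^2/\nu$ proves the last assertion. ∎

**Theorem 2.** *For each $\alpha\ge-\frac12$ there is $C_0$ such that, whenever $1\le m\le\min(d,N)$, $0<\delta\le\frac12$ and $t\ge5$, inequality (1) implies $n\ge C_0^{-m}n_*$.*

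*Proof.* Since $\mathcal P$ contains the constants, $\lambda_{\min}(G_n)\le1\le\lambda_{\max}(G_n)$. So (1) implies that the event
$$\mathcal E=\big\{\max(\tfrac13,1-2\delta)\,I\preceq G_n\preceq(1+4\delta)I\big\}$$
has probability at least $1-e^{-t}>0.99$. Let $y$ be as in Lemma 6.

**Step 1: $n\delta^2\ge c(M+y)$.** One off-diagonal entry of $G_n$ is $\frac1n\sum_iP_1(X_{i1})$, and $\mathbb EP_1^4=3(2\alpha+3)/(2\alpha+5)<3$. By the Paley–Zygmund inequality, the square of this entry is at least $1/(2n)$ with probability at least $\frac1{12}$. Hence $n\delta^2\ge\frac1{32}$.

Now let $\psi$ be a vector of $k$ orthonormal elements of $\mathcal P$. Suppose that $u\ge160$ and $\mathbb E[|\psi|^2;|\psi|^2\le u]\le k/200$. Take an independent sample $(X_i')$ and put $V_i=\psi\psi^T(X_i)-\psi\psi^T(X_i')$. With probability at least $0.98$, the event $\mathcal E$ holds for both samples, and then
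$$\Big\|\sum V_i\Big\|_F^2\le36k\delta^2n^2.\tag{12}$$

On $\mathcal E$ we have $\sum|\psi(X_i)|^2\ge kn/3$. By Markov's inequality, the terms not exceeding $u$ contribute at most $kn/12$, except with probability $0.06$. Similarly, $\sum\langle\psi(X_i),\psi(X_i')\rangle^2\le10kn$ except with probability $0.1$. So, with probability at least $\frac12$,
$$\sum\|V_i\|_F^2\ge\sum|\psi(X_i)|^4-2\sum\langle\psi(X_i),\psi(X'_i)\rangle^2\ge\frac{ukn}4-20kn\ge\frac{ukn}8.$$
The $V_i$ are independent and symmetrically distributed, and $\mathbb E_\epsilon\|\sum\epsilon_iV_i\|_F^4\le3(\sum\|V_i\|_F^2)^2$. By the conditional Paley–Zygmund inequality, $\|\sum V_i\|_F^2\ge ukn/16$ with probability at least $\frac1{24}$. Comparison with (12) gives $n\delta^2\ge cu$.

For $u<160$, this conclusion already follows from $n\delta^2\ge\frac1{32}$. Apply it to $\psi=\Psi$ with $u=M/200$, and to the polynomial of Lemma 6 with $u=y$.

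**Step 2: $n\delta^2\ge c^mb^m(L+t)$.** We use the second moment method for mixtures, as in Ingster's lower bounds for testing. Suppose that $f_1,\dots,f_J\in\mathcal S$ and sets $U_j\subset[-1,1]^d$ satisfy
$$\|f_j\|_\infty^2\le\beta,\qquad\mathbb E[f_j^2\mid U_j^c]\le\tfrac1{100},\qquad\mathbb P(U_j)\le\rho\,\mathbb P(U_j^c),$$
and that the $U_j$ are independent or pairwise disjoint. Put $\theta=\min(1,4\delta+4\sqrt{\beta/n})$ and
$$\mathbb P_j=(1-\theta)\mathbb P+\theta\,\mathbb P(\cdot\mid U_j^c).$$
Under $\mathbb P_j$, the variable $f_j^2$ has mean at most $1-0.99\theta$ and variance at most $\beta$. Hence $\mathbb P_j^{\otimes n}(\mathcal E^c)\ge\frac34$, by Chebyshev's inequality if $\theta<1$ and by Markov's inequality if $\theta=1$.

The densities $g_j=d\mathbb P_j/d\mathbb P$ satisfy $\mathbb Eg_j^2\le1+\theta^2\rho$, and $\mathbb Eg_jg_{j'}\le1$ for $j\ne j'$. Therefore $\bar g=J^{-1}\sum_jg_j^{\otimes n}$ has variance at most $J^{-1}e^{n\theta^2\rho}$. By the Cauchy–Schwarz inequality,
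$$\tfrac14\le\big(\mathbb E[(\bar g-1)\mathbf 1_{\mathcal E^c}]\big)^2\le e^{-t}J^{-1}e^{n\theta^2\rho}.$$
Since $t\ge5$, we conclude that
$$t+\log J\le C\rho\,(n\delta^2+\beta).\tag{13}$$

First take $f_j=P_1(x_j)$ and $U_j=\{f_j^2>\frac1{100}\}$ for $j\le d$. Here $\rho,\beta\le C$, so (13) and Step 1 give
$$t+\log d\le Cn\delta^2.\tag{14}$$
If $y<160$, then $\nu\le C$ and (14) suffices.

If $y\ge160$, use the polynomials of Lemma 6 with $U_j=\{f_j^2>y\}$. Since $\mathbb P(U_j)\le1/y$, the hypotheses hold with $\rho=2/y$ and $\beta=(Cb)^m$. By Step 1, $\beta\le C^mn\delta^2$, so (13) becomes $y(t+\log J)\le C^mn\delta^2$. Copies on disjoint blocks of $m$ variables allow $J=\lfloor D\rfloor$. For $\alpha=-\frac12$, the disjoint sets of Lemma 6 also allow $J\ge\max(1,c\nu)$. Adding the resulting inequalities completes Step 2.

**Step 3: $n\delta\ge c^mb^ms\min(s,D)^{m-1}$.** Let $C_4$ be a large constant. If $s\le C_4$, Step 2 suffices. Otherwise put
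$$j=\lfloor\min(s/C_4,D)\rfloor\ge1,\qquad k=\lfloor s/(C_4j)\rfloor\ge1.$$
Then $kj^m\ge c^ms\min(s,D)^{m-1}$, and (14) gives $k\le t/C_4\le\delta n$.

Let $\phi$ be $\sum_{1\le l\le\nu}P_l(1)P_l$, normalized in $L^2(\mu)$. It is centered, and $\|\phi\|_\infty=\phi(1)\ge c\sqrt b$ by (4). The Markov brothers' inequality gives $\phi\ge\phi(1)/2$ on $[1-\frac1{2\nu^2},1]$, an interval of measure at least $c/b$. Choose disjoint blocks $E_1,\dots,E_m$ of $j$ variables each, and put
$$f(x)=\prod_{l=1}^m\Big(j^{-1/2}\sum_{a\in E_l}\phi(x_a)\Big)\in\mathcal S.$$
For $C_4$ large, the $mj$ chosen coordinates of all of $X_1,\dots,X_k$ lie in that interval with probability at least $(c/b)^{mjk}\ge e^{-t/2}$. In that case $\sum_{i\le k}f(X_i)^2\ge k(cjb)^m$.

On the other hand, $\mathbb P(\sum_{i\le k}f(X_i)^2>4k)\le\frac14$. Together with $\mathcal E$, this shows that $\sum_{i>k}f(X_i)^2\ge(1-6\delta)n$ with probability at least $\frac12$.

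The two sums are independent, so both lower bounds hold with probability at least $e^{-t/2}/2>e^{-t}$. They therefore hold at some point of $\mathcal E$, which forces $k(cjb)^m\le10\delta n$.

Adding the conclusions of the three steps proves the theorem. ∎

**Remark 2.** For fixed $m,\alpha,\delta,t$, Theorems 1 and 2 show that $O(M)$ samples suffice if and only if $N^{(2\alpha+1)m}L=O(d^m)$. For Chebyshev covariates, this condition reduces to $\log N=O(d^m)$.

## 6. The limit of the condition number

When the condition of Remark 2 holds with $o$ in place of $O$, any fixed oversampling ratio above $1$ gives a bounded condition number. The degree $N$ may be bounded or may tend to infinity.

**Theorem 3.** *Fix $m$ and $\alpha\ge-\frac12$. Let $N,d,n$ vary so that $N^{(2\alpha+1)m}L=o(d^m)$ and $M/n\to\varrho\in(0,1)$. Then, in probability,*
$$\kappa_2(G_n)\longrightarrow\Big(\frac{1+\sqrt\varrho}{1-\sqrt\varrho}\Big)^2.$$

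*Proof.* Constants may now depend on $m$. The hypothesis gives $\Lambda\to\infty$ and, by (5), $b^mL_0=o(M)$.

Fix $\varepsilon\in(0,1]$ and a smooth function $\chi$ with $\mathbf 1_{[0,1]}\le\chi\le\mathbf 1_{[-1,1+\varepsilon]}$. By Fourier inversion, $\chi$ comes from an admissible measure $w$ that does not depend on $N$ or $d$. Since $N/(N-i)\le m$ for $i<m$,
$$\mathbb EH(X,X)\le\sum_{j\le m}\binom dj\binom{\lfloor(1+\varepsilon)N\rfloor}j\le(1+\varepsilon m)^mM.$$
Proposition 1 thus applies with $p=o(n)$ and $R\le((1+\varepsilon m)^m+o(1))M$. As $\varepsilon$ is arbitrary, the spectrum of $G_n$ lies in any given neighborhood of $[(1-\sqrt\varrho)^2,(1+\sqrt\varrho)^2]$ with probability tending to one.

To see that both endpoints are reached, we check the hypothesis of the Marchenko–Pastur theorem. For $0\preceq T\preceq I$, the variable $Z=|T^{1/2}\Psi(X)|$ is the maximum of $f(X)$ over a compact subset of the unit ball of $\mathcal P$. Let $\sum c_{\mathbf k}\Phi_{\mathbf k}$ be a maximizer, and let $Z^{(j)}$ be obtained by resampling the $j$th coordinate of $X=(x_1,\dots,x_d)$. The Cauchy–Schwarz inequality and the majorization used in (7) give
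$$(Z-Z^{(j)})_+^2\le Cb\Big(\sum_{\mathbf k:\,k_j\ne0}c_{\mathbf k}^2\Big)\sum_{l<m}e_l(h(x_1),\dots,h(x_d)).$$
Each $\mathbf k$ occurs for at most $m$ values of $j$. By the Efron–Stein inequality,
$$\operatorname{Var}Z\le Cb(D\nu)^{m-1}\le CM/\Lambda.$$
Since $\mathbb EZ^2=\operatorname{tr}T\le M$, we obtain $\mathbb E|Z^2-\operatorname{tr}T|\le C\sqrt{M\operatorname{Var}Z}=o(M)$, as required. The extreme eigenvalues therefore converge in probability to $(1\pm\sqrt\varrho)^2$. ∎
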